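\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
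\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bell}{\bm{\ell}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\zero}{\mathbf{0}}

\title{\bf Efficiency of the One-step Estimator for Random Dot Product Graphs:
A Short Proof via Weighted Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xie and Xu that one Fisher scoring step
turns any approximately linear estimator of the latent positions of a random dot
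product graph into a locally efficient one. The step is a weighted least squares
regression, so its error is given by an exact formula with three terms. One is the
efficient score. The other two are bounded with Bernstein's inequality, after
deleting one summand from each linearized row and rounding one vector to a grid.
The score is never differentiated. We recover the linear expansion, the asymptotic
normality of each row, and the limit of the sum of squares error. The argument also
bounds the remainder uniformly over the vertices, and it weakens the sparsity
condition from $n\rho_n^5\to\infty$ to $n\rho_n^2\to\infty$, up to logarithmic
factors.
\end{abstract}

{\it Keywords:} Bernstein's inequality; Discretization; Fisher scoring;
Local efficiency; Weighted least squares.

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\label{sec:intro}

Many methods of network analysis represent each vertex by a point in a Euclidean
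space and then cluster, classify or compare these points. In the random dot product
graph \citep{young2007}, the points are called \emph{latent positions}, and their
inner products are the edge probabilities. The standard estimator is the adjacency
spectral embedding \citep{sussman2014}, whose rows are asymptotically normal
\citep{athreya2016,tang2018}. It treats all edges as equally noisy, and in general
it is inefficient.

\citet{xiexu2023} showed that a single Fisher scoring step at each vertex removes
this inefficiency. The step may start from any estimator with what they call the
approximate linearization property. Each row then has the limit law that maximum
likelihood would have if all other rows were known, and the sum of squares error
converges to the corresponding constant. These are their main results, Theorems~4
and~5 (we use the numbering of the arXiv version). The proof, in their Appendix~D,
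takes a Taylor expansion of the score in both endpoints of an edge and bounds the
resulting terms separately. It uses six auxiliary lemmas, a fourth-order moment
calculation with twelve cases, and a logarithmic Sobolev inequality.

Later work has extended the method. \citet{xie2024} proved Berry--Esseen bounds on
much sparser graphs when the initial estimator is the spectral embedding.
\citet{wuxie2025} obtained the same efficient limits for a surrogate likelihood
estimator, \citet{leexie2026} analyzed Fisher scoring with vertex covariates, and
\citet{xiehuang2026} treated multilayer networks. These results concern particular
initial estimators or other procedures, and in those settings they go beyond the
original theorem. The analysis of the scoring step has remained long: Appendix~G of
\citet{xie2024} and Appendix~E of \citet{leexie2026} each exceed twenty pages in
their arXiv versions.

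In this paper we prove both theorems of Xie and Xu, for their whole class of initial
estimators, from Bernstein's inequality and the Lindeberg central limit theorem.
There are three simplifications.
\begin{enumerate}
\item Writing the update as a regression gives an exact formula for its error. This
replaces the Taylor expansion.
\item The regression weights depend on the responses. We replace them by nearby
weights from a family of polynomial size, each member of which is independent of the
responses. A union bound then replaces the fourth-order moment calculation.
\item The leading part of the sum of squares error is a sum of uncorrelated terms.
Chebyshev's inequality therefore replaces the logarithmic Sobolev inequality.
\end{enumerate}

The devices themselves are known. That Fisher scoring is weighted least squares goes
back at least to \citet{nelder1972}. In the present setting, \citet{xiewu2022} view
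a row of the data matrix as the response in a linear regression, and
\citet{wuxie2025} observe that the one-step estimator maximizes a quadratic
objective. Rounding a preliminary estimator is Le Cam's discretization device
\citep[Section~5.7]{vaart1998}; we use it only in the proof and leave the estimator
unchanged. Removing the edges at one vertex is the leave-one-out method of
\citet{abbe2020}, also used by \citet{xie2024}. Here it amounts to deleting one term
from a sum. Our treatment of the double sum in \eqref{eq:B}, the final use of the
central limit theorem, and the passage to the limiting information matrix follow Xie
and Xu. The contribution is the way these pieces combine into a short proof.

Section~\ref{sec:prelim} describes the model and the regression viewpoint.
Section~\ref{sec:main} states the theorems and outlines the argument, and
Section~\ref{sec:discussion} discusses its scope. Appendix~\ref{sec:proofs} contains
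the complete proofs.

\vspace*{1ex}
\noindent\textbf{Notations:} We write $[n]=\{1,\ldots,n\}$ and $a\vee b=\max(a,b)$,
and $\mathbb{O}(d)$ is the orthogonal group. The norm $\|\cdot\|$ is Euclidean for
vectors and spectral for matrices, and $\|\cdot\|_\Fr$ is the Frobenius norm. The
symbol $\succeq$ denotes the positive semidefinite order. Constants hidden in
$\lesssim$ and $O(\cdot)$ depend neither on $n$ nor on any vertex. \emph{Stochastic
orders are also uniform over vertices}: for example, $\by_{ij}=\OP(a_n)$ means that
$\max_{i,j\in[n]}\|\by_{ij}\|/a_n$ is bounded in probability.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Background on the model}
\label{sub:model}

Fix the dimension $d$, and let $\calX$ be the set of vectors in $\mathbb{R}^d$ with
positive coordinates and norm less than one. Fix $\delta\in(0,1/2)$ and a set
$\calX(\delta)\subset\calX$ such that
\[
\delta\le \bx\T\by\le 1-\delta\qquad\text{for all }\bx,\by\in\calX(\delta).
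\]
The latent positions $\bx_{01},\bx_{02},\ldots\in\calX(\delta)$ are deterministic,
and $\bX_0=[\bx_{01},\ldots,\bx_{0n}]\T$. Given a sparsity factor $\rho_n\in(0,1]$,
we write $\bA\sim\mathrm{RDPG}(\bX_0)$ if $\bA$ is symmetric with zero diagonal and
its entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means
$\rho_n\bx_{0i}\T\bx_{0j}$. Put
\[
E_{ij}=A_{ij}-\rho_n\bx_{0i}\T\bx_{0j},\qquad i,j\in[n].
\]
For $i\ne j$, the variable $E_{ij}$ is centered, $|E_{ij}|\le1$, and
$\expect E_{ij}^2\le\rho_n$. Each $E_{ii}$ is a constant with $|E_{ii}|\le\rho_n$.

Let $F_n$ be the empirical distribution of $\bx_{01},\ldots,\bx_{0n}$. As in
\citet{xiexu2023}, we assume that there is a distribution $F$ on $\calX$ such that,
identifying distributions with their distribution functions,
\begin{equation}\label{eq:F}
\sup_{\bx\in\calX}|F_n(\bx)-F(\bx)|\to0,\qquad
\bDelta=\int\by\by\T F(\rd\by)\ \text{ is nonsingular}.
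\end{equation}
Nonsingularity is their identifiability condition, and without it the inverses in
their limit theorem do not exist. Condition \eqref{eq:F} implies that $F_n\to F$
weakly. Indeed, it gives convergence on half-open cubes with closure in $\calX$, and
each open subset of $\calX$ is a countable disjoint union of such cubes, so the
portmanteau theorem applies. In particular, $F$ is carried by the compact closure
$\calK$ of $\calX(\delta)$.

For $\bx\in\calK$, the normalized Fisher information is
\[
\bG_n(\bx)=\frac1n\sum_{j=1}^n
\frac{\bx_{0j}\bx_{0j}\T}{\bx\T\bx_{0j}(1-\rho_n\bx\T\bx_{0j})}.
\]
The denominators lie in $(0,1]$, so for all large $n$ and all $\bx\in\calK$,
\begin{equation}\label{eq:Glower}
\bG_n(\bx)\succeq n^{-1}\bX_0\T\bX_0\succeq\bDelta/2.
\end{equation}

\subsection{Motivation: The scoring step as a regression}

Given an initial estimator
$\widetilde\bX=[\widetilde\bx_1,\ldots,\widetilde\bx_n]\T$ of $\rho_n^{1/2}\bX_0$,
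the one-step estimator $\widehat\bX=[\widehat\bx_1,\ldots,\widehat\bx_n]\T$ of Xie
and Xu is
\begin{equation}\label{eq:OS}
\widehat\bx_i=\widetilde\bx_i+
\Big(\sum_{j=1}^n w_{ij}\widetilde\bx_j\widetilde\bx_j\T\Big)^{-1}
\sum_{j=1}^n w_{ij}(A_{ij}-\widetilde\bx_i\T\widetilde\bx_j)\widetilde\bx_j,
\qquad
w_{ij}=\frac{1}{\widetilde\bx_i\T\widetilde\bx_j(1-\widetilde\bx_i\T\widetilde\bx_j)}.
\end{equation}
The terms containing $\widetilde\bx_i\T\widetilde\bx_j$ in the residuals contribute
exactly $-\widetilde\bx_i$. Hence
\begin{equation}\label{eq:WLS}
\widehat\bx_i=\Big(\sum_{j=1}^n w_{ij}\widetilde\bx_j\widetilde\bx_j\T\Big)^{-1}
\sum_{j=1}^n w_{ij}A_{ij}\widetilde\bx_j .
\end{equation}
This is the weighted least squares regression of the $i$th row of $\bA$ on
$\widetilde\bX$. With the true design and the true weights, its error would be
linear in $(E_{ij})_{j}$, with the efficient covariance. It remains to show that
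estimating the design and the weights costs little.

\section{Efficiency of the One-step Procedure}
\label{sec:main}

The initial estimator is required to satisfy the following condition of
\citet{xiexu2023}.

\begin{definition}[Approximate linearization property]\label{def:ALP}
The estimator $\widetilde\bX$ has this property with exponent $\omega\ge0$ if, for
some $\bW=\bW_n\in\mathbb{O}(d)$ and some deterministic vectors $\bzeta_{ij}$ with
$\|\bzeta_{ij}\|\lesssim1/n$,
\begin{equation}\label{eq:ALP}
\bW\T\widetilde\bx_i-\rho_n^{1/2}\bx_{0i}
=\rho_n^{-1/2}\sum_{j=1}^nE_{ij}\bzeta_{ij}+\widetilde\bR_i,
\qquad
\sum_{i=1}^n\|\widetilde\bR_i\|^2=\OP\Big(\frac{(\log n)^\omega}{n\rho_n}\Big).
\end{equation}
\end{definition}

The matrix $\bW$ and the remainders $\widetilde\bR_i$ may depend on $\bA$ in any
way. Our rates are expressed through
\[
\eps_n=\frac{(\log n)^{(1\vee\omega)/2}}{\sqrt n\,\rho_n}.
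\]

\begin{theorem}\label{thm:expansion}
Let $\bA\sim\mathrm{RDPG}(\bX_0)$ under the assumptions of Section~\ref{sub:model},
let $\widetilde\bX$ satisfy \eqref{eq:ALP}, and suppose that $\eps_n\to0$. Then
\eqref{eq:OS} is well defined with probability tending to one. With the matrix $\bW$
of \eqref{eq:ALP},
\begin{equation}\label{eq:expansion}
\bW\T\widehat\bx_i-\rho_n^{1/2}\bx_{0i}
=\frac{1}{n\sqrt{\rho_n}}\sum_{j=1}^n
\frac{E_{ij}\,\bG_n(\bx_{0i})^{-1}\bx_{0j}}
{\bx_{0i}\T\bx_{0j}(1-\rho_n\bx_{0i}\T\bx_{0j})}+\widehat\bR_i,\qquad i\in[n],
\end{equation}
where
\[
\max_{i\in[n]}\|\widehat\bR_i\|=\OP\Big(\eps_n\sqrt{\frac{\log n}{n}}\Big),
\qquad\text{and hence}\qquad
\sum_{i=1}^n\|\widehat\bR_i\|^2=\OP(\eps_n^2\log n).
\]
\end{theorem}

\begin{theorem}\label{thm:limits}
Suppose in addition that $\eps_n^2\log n\to0$ and $\rho_n\to\rho\in[0,1]$, and put
\[
\bG(\bx)=\int\frac{\by\by\T}{\bx\T\by(1-\rho\bx\T\by)}F(\rd\by).
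\]
Then
\begin{equation}\label{eq:SSE}
\|\widehat\bX\bW-\rho_n^{1/2}\bX_0\|_\Fr^2\overset{\prob}{\to}
\int\tr\{\bG(\bx)^{-1}\}F(\rd\bx),
\end{equation}
and $\widehat\bX$ is locally efficient, meaning that for every fixed vertex $i$,
\begin{equation}\label{eq:CLT}
\sqrt n(\bW\T\widehat\bx_i-\rho_n^{1/2}\bx_{0i})\overset{\mathcal L}{\to}
\mathrm N(\zero,\bG(\bx_{0i})^{-1}).
\end{equation}
\end{theorem}

\begin{remark}
These statements contain Theorems~4 and~5 of \citet{xiexu2023}. Those theorems
assume that either $\rho_n\equiv1$, or $\rho_n\to0$ and
$b_n:=(\log n)^{2(1\vee\omega)}/(n\rho_n^5)\to0$. They assert \eqref{eq:expansion},
\eqref{eq:SSE} and \eqref{eq:CLT}, with $\|\widehat\bR_i\|$ of order $\sqrt{b_n/n}$
and $\sum_i\|\widehat\bR_i\|^2$ of order $b_n$. All of this follows, because
$b_n\to0$ in both cases and $\eps_n^2\log n\le\rho_n^3b_n\le b_n$ for $n\ge3$.
\end{remark}

\noindent\textbf{Outline of the proofs.}
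By \eqref{eq:WLS}, the error of $\widehat\bx_i$ consists of the efficient score, a
term due to the estimated design, and a term due to perturbing the coefficients of
$(E_{ij})_j$. The design term is an average of the errors of all $n$ initial rows,
and \eqref{eq:ALP} shows that these largely cancel. In the last term, the
coefficient of $E_{ij}$ depends on the $i$th row of $\bA$ through $\widetilde\bx_j$
and $\widetilde\bx_i$. For $j\neq i$, only one summand in the linear part of
$\widetilde\bx_j$ involves that row, and we delete it. The vector $\widetilde\bx_i$
is the same for every $j$ and has fixed dimension, so we round it to a grid and take
a union bound. Theorem~\ref{thm:limits} then follows by computing variances for the
leading term of \eqref{eq:expansion}.

\begin{remark}\label{rem:sharp}
The power of $\rho_n$ in our sparsity condition cannot be lowered under
Definition~\ref{def:ALP} alone. Suppose that $n\rho_n^2=O(1)$, take any estimator
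satisfying \eqref{eq:ALP}, and replace its first row by $\zero$. The new remainder
$\widetilde\bR_1=-\rho_n^{1/2}\bx_{01}-\rho_n^{-1/2}\sum_jE_{1j}\bzeta_{1j}$ has
second moment $O(\rho_n+1/n)=O((n\rho_n)^{-1})$. Thus \eqref{eq:ALP} still holds,
but \eqref{eq:OS} is undefined.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The remainder estimates use the weights only through boundedness, Lipschitz
continuity and the lower bound \eqref{eq:Glower}. The particular choice of inverse
Bernoulli variances matters only when the covariance of the leading term is
computed.

For the spectral embedding, the results of \citet{xie2024} and \citet{leexie2026}
reach much sparser graphs than Theorem~\ref{thm:limits}, and we do not reprove them.
By Remark~\ref{rem:sharp}, any such result needs more information about the initial
estimator than Definition~\ref{def:ALP} provides. Remark~\ref{rem:sparse} shows that
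one such piece of information, a row-wise bound on $\widetilde\bR_i$, lets the
present proof work whenever $n\rho_n/(\log n)^2\to\infty$.

\appendix

\section{Proofs of Theorems \ref{thm:expansion} and \ref{thm:limits}}
\label{sec:proofs}

Throughout, $n$ is large, and we abbreviate
\[
\bx_i=\bx_{0i},\qquad \bG_i=\bG_n(\bx_{0i}),\qquad \eps=\eps_n,\qquad
m=n\rho_n,\qquad \tau=\sqrt{(\log n)/m}.
\]
These scales are ordered as follows:
\begin{equation}\label{eq:scales}
n^{-1/2}\le m^{-1/2}\le\tau\le\eps\to0.
\end{equation}

\subsection{A Concentration Lemma}

Bernstein's inequality \citep[Chapter~2]{boucheron2013} says that a sum $Y$ of
independent centered variables, each bounded in absolute value by $b$, satisfies
$\prob(|Y|>s)\le2\exp\{-s^2/(2\var\,Y+2bs/3)\}$ for $s>0$. We use it in the
following form.

\begin{lemma}\label{lem:B}
Let $m\ge\log n$ and $\kappa>0$. There is a constant $C=C(\kappa,d)$ such that each
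of the following bounds holds with probability at least $1-n^{-\kappa}$.
\begin{itemize}
\item[(a)] For a given $i$ and random vectors $\bc_1,\ldots,\bc_n\in\mathbb R^d$
that are jointly independent of the $i$th row of $\bA$,
\[
\Big\|\frac1m\sum_jE_{ij}\bc_j\Big\|\le C\tau\max_j\|\bc_j\|.
\]
\item[(b)] For deterministic vectors $\bc_{jk}\in\mathbb R^d$,
\[
\Big\|\frac1m\sum_{j,k}E_{jk}\bc_{jk}\Big\|\le C\sqrt n\,\tau\max_{j,k}\|\bc_{jk}\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
Condition on the coefficients and rescale them so that their largest norm is one.
Let $N=n$ in (a) and $N=n^2$ in (b). We must bound the sum, without the factor
$1/m$, by $Ct$, where $t=\sqrt{N\rho_n\log n}\le N\rho_n$. The diagonal entries
contribute at most $\sqrt N\rho_n\le t$. After merging the terms $(j,k)$ and
$(k,j)$, each coordinate of the rest is a sum of at most $N$ independent centered
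variables, each bounded by $2$ and of variance at most $4\rho_n$. It exceeds $Mt$ in
absolute value with probability at most $2n^{-M^2/(8+4M/3)}$. Take $M$ large and sum
over the $d$ coordinates.
\end{proof}

Since $\kappa$ is arbitrary, polynomially many such bounds hold simultaneously with
probability tending to one. This gives the uniformity over vertices below.

\subsection{Proof of Theorem \ref{thm:expansion}}

\begin{proof}[\bf Proof]
Rescale \eqref{eq:ALP} as
\[
\bu_j:=\rho_n^{-1/2}\bW\T\widetilde\bx_j=\bx_j+\bell_j+\br_j,\qquad
\bell_j=\rho_n^{-1}\sum_kE_{jk}\bzeta_{jk},\qquad
\br_j=\rho_n^{-1/2}\widetilde\bR_j .
\]
We have
\begin{equation}\label{eq:basic}
\bell_j=\OP(\tau),\qquad
\Big(\sum_j\|\br_j\|^2\Big)^{1/2}=\OP(\eps),\qquad
\sum_jE_{ij}^2\le\sum_j|E_{ij}|=\OP(m).
\end{equation}
The first bound is Lemma~\ref{lem:B}(a), and the second is part of \eqref{eq:ALP}.
The third follows from $|E_{ij}|\le E_{ij}+2\rho_n$ and Lemma~\ref{lem:B}(a). In
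particular, $\bu_j-\bx_j=\OP(\eps)$.

Define
\[
\bg(\bu,\bv)=\frac{\bv}{\bu\T\bv(1-\rho_n\bu\T\bv)},\qquad
\bg_{ij}=\bg(\bx_i,\bx_j),\qquad \widetilde\bg_{ij}=\bg(\bu_i,\bu_j),
\]
with $\bg=\zero$ where the denominator vanishes. If $\|\bu-\bx_i\|\le\delta/6$ and
$\|\bv-\bx_j\|\le\delta/6$, then $\bu\T\bv\in[\delta/2,1-\delta/2]$. On this
neighborhood of $(\bx_i,\bx_j)$, therefore, $\bg$ is bounded and Lipschitz, with
constants depending only on $\delta$. With probability tending to one, every pair
$(\bu_i,\bu_j)$ lies in its neighborhood. Hence
\begin{equation}\label{eq:lip}
\widetilde\bg_{ij}-\bg_{ij}=\OP(\eps),\qquad
\bH_i:=\frac1n\sum_j\widetilde\bg_{ij}\bu_j\T=\bG_i+\OP(\eps).
\end{equation}
By \eqref{eq:Glower}, with probability tending to one all the $\bH_i$ are invertible
and \eqref{eq:OS} is well defined. Moreover, $\bH_i^{-1}=\bG_i^{-1}+\OP(\eps)$.

\medskip\noindent\emph{Step 1: An exact formula for the error.}
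In the present notation, \eqref{eq:WLS} reads
$\rho_n^{-1/2}\bW\T\widehat\bx_i=\bH_i^{-1}m^{-1}\sum_jA_{ij}\widetilde\bg_{ij}$.
Substituting $A_{ij}=\rho_n\bu_j\T\bx_i+E_{ij}-\rho_n\bx_i\T(\bell_j+\br_j)$ gives
\begin{equation}\label{eq:exact}
\rho_n^{-1/2}\bW\T\widehat\bx_i-\bx_i=\bH_i^{-1}(\bS_i-\bB_i+\bT_i),
\end{equation}
where
\[
\bS_i=\frac1m\sum_jE_{ij}\bg_{ij},\qquad
\bB_i=\frac1n\sum_j\{\bx_i\T(\bell_j+\br_j)\}\widetilde\bg_{ij},\qquad
\bT_i=\frac1m\sum_jE_{ij}(\widetilde\bg_{ij}-\bg_{ij}).
\]
The leading term of \eqref{eq:expansion} is $\rho_n^{1/2}\bG_i^{-1}\bS_i$, so
\[
\rho_n^{-1/2}\widehat\bR_i=(\bH_i^{-1}-\bG_i^{-1})\bS_i+\bH_i^{-1}(\bT_i-\bB_i).
\]
Lemma~\ref{lem:B}(a) gives $\bS_i=\OP(\tau)$, so the first term on the right is
$\OP(\tau\eps)$. Since $\rho_n^{1/2}\tau=\sqrt{(\log n)/n}$, it suffices to show
that $\bB_i$ and $\bT_i$ are also $\OP(\tau\eps)$.

\medskip\noindent\emph{Step 2: The term $\bB_i$.}
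By the definition of $\bell_j$,
\begin{equation}\label{eq:B}
\bB_i=\frac1m\sum_{j,k}E_{jk}(\bx_i\T\bzeta_{jk})\bg_{ij}
+\frac1n\sum_j(\bx_i\T\bell_j)(\widetilde\bg_{ij}-\bg_{ij})
+\frac1n\sum_j(\bx_i\T\br_j)\widetilde\bg_{ij}.
\end{equation}
The first sum is $\OP(\tau/\sqrt n)$ by Lemma~\ref{lem:B}(b). The second is
$\OP(\tau\eps)$ by \eqref{eq:basic} and \eqref{eq:lip}. The third is
$\OP(\eps/\sqrt n)$ by the Cauchy--Schwarz inequality and \eqref{eq:basic}. By
\eqref{eq:scales}, $\bB_i=\OP(\tau\eps)$.

\medskip\noindent\emph{Step 3: The term $\bT_i$.}
Put $\bv_{ii}=\bx_i$ and
\[
\bv_{ij}=\bx_j+\rho_n^{-1}\sum_{k\ne i}E_{jk}\bzeta_{jk},\qquad j\ne i.
\]
The family $(\bv_{ij})_{j\in[n]}$ involves no edge at vertex $i$, so it is
independent of the $i$th row of $\bA$. Let $\ba_i$ be a point of the grid
$\Gamma=n^{-1}\mathbb Z^d\cap[-2,2]^d$ nearest to $\bu_i$. With probability tending
to one, all the $\bu_i$ lie in $[-2,2]^d$, and then
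\begin{equation}\label{eq:close}
\|\bu_i-\ba_i\|\lesssim\frac1n\le\frac1m,\qquad
\|\bu_j-\bv_{ij}\|=\|\rho_n^{-1}E_{ji}\bzeta_{ji}+\br_j\|
\lesssim\frac1m+\|\br_j\|\quad(j\ne i).
\end{equation}
In particular, $\ba_i-\bx_i$ and $\bv_{ij}-\bx_j$ are $\OP(\eps)$, so the bounds on
$\bg$ apply at $(\ba_i,\bv_{ij})$ as well. Now write
\begin{equation}\label{eq:T}
\bT_i=\frac1m\sum_jE_{ij}\{\bg(\ba_i,\bv_{ij})-\bg_{ij}\}
+\frac1m\sum_jE_{ij}\{\bg(\bu_i,\bu_j)-\bg(\ba_i,\bv_{ij})\}.
\end{equation}

For each deterministic $\ba\in\Gamma$, the coefficients
$\bc_j=\bg(\ba,\bv_{ij})-\bg_{ij}$ are independent of the $i$th row of $\bA$. There
are $n(4n+1)^d$ pairs $(i,\ba)$. By Lemma~\ref{lem:B}(a) with $\kappa=d+2$, with
probability $1-O(1/n)$,
\[
\Big\|\frac1m\sum_jE_{ij}\{\bg(\ba,\bv_{ij})-\bg_{ij}\}\Big\|
\le C\tau\max_j\|\bg(\ba,\bv_{ij})-\bg_{ij}\|
\qquad\text{for all }i\in[n],\ \ba\in\Gamma .
\]
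On this event we may take $\ba=\ba_i$. The maximum is then $\OP(\eps)$ by the
Lipschitz bound, so the first sum in \eqref{eq:T} is $\OP(\tau\eps)$.

In the second sum, use the boundedness of $\bg$ for $j=i$, and the Lipschitz bound
with \eqref{eq:close} for $j\ne i$. By the Cauchy--Schwarz inequality and
\eqref{eq:basic}, its norm is at most a constant times
\[
\frac1m+\frac1{m^2}\sum_j|E_{ij}|
+\frac1m\Big(\sum_jE_{ij}^2\Big)^{1/2}\Big(\sum_j\|\br_j\|^2\Big)^{1/2}
=\OP\Big(\frac1m+\frac{\eps}{\sqrt m}\Big).
\]
This is $\OP(\tau\eps)$ by \eqref{eq:scales}. Hence $\bT_i=\OP(\tau\eps)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limits}}

\begin{proof}[\bf Proof]
Put
\[
\bgamma_{ij}=m^{-1/2}\bG_i^{-1}\bg_{ij}=O(m^{-1/2}),\qquad
\bz_i=\sum_{j\ne i}E_{ij}\bgamma_{ij}.
\]
Theorem~\ref{thm:expansion} gives $\sqrt n\,\widehat\bR_i=\oP(1)$, and
$E_{ii}\bgamma_{ii}=O(m^{-1/2})$. Therefore, uniformly in $i$,
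\begin{equation}\label{eq:z}
\sqrt n(\bW\T\widehat\bx_i-\rho_n^{1/2}\bx_i)=\bz_i+\oP(1).
\end{equation}

The map $(\bx,\by,s)\mapsto\by\by\T/\{\bx\T\by(1-s\bx\T\by)\}$ is Lipschitz on
$\calK\times\calK\times[0,1]$. Since $F_n\to F$ weakly and $\rho_n\to\rho$, the
functions $\bG_n$ converge to $\bG$ pointwise on $\calK$, and hence uniformly by
equicontinuity. By \eqref{eq:Glower}, their inverses converge uniformly to the
continuous function $\bG^{-1}$. Using
$\var\,E_{ij}=\rho_n\bx_i\T\bx_j(1-\rho_n\bx_i\T\bx_j)$, we obtain, uniformly in
$i$,
\begin{equation}\label{eq:cov}
\expect\,\bz_i\bz_i\T
=\bG_i^{-1}\Big(\frac1n\sum_{j\ne i}\bg_{ij}\bx_j\T\Big)\bG_i^{-1}
=\bG_i^{-1}+O(1/n)=\bG(\bx_i)^{-1}+o(1).
\end{equation}
The summands of $\bz_i$ are independent, centered and bounded by $O(m^{-1/2})=o(1)$.
The Lindeberg central limit theorem and \eqref{eq:z} now give \eqref{eq:CLT}.

For \eqref{eq:SSE}, let $Q=n^{-1}\sum_i\|\bz_i\|^2$. By \eqref{eq:z} and the
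triangle inequality, $\|\widehat\bX\bW-\rho_n^{1/2}\bX_0\|_\Fr=Q^{1/2}+\oP(1)$. By
\eqref{eq:cov} and weak convergence,
$\expect Q\to\int\tr\{\bG(\bx)^{-1}\}F(\rd\bx)$. Finally,
\[
nQ=\sum_{i<j}E_{ij}^2\,(\|\bgamma_{ij}\|^2+\|\bgamma_{ji}\|^2)
+2\sum_i\sum_{\substack{j<k\\ j,k\ne i}}E_{ij}E_{ik}\,\bgamma_{ij}\T\bgamma_{ik}.
\]
There is one term for each edge of the complete graph and one for each path of two
edges. Distinct terms are uncorrelated. Indeed, two edge terms are independent. A
path term has mean zero, and so does its product with any other term, because some
edge variable occurs in that product exactly once. Since $\var(E_{ij}^2)\le\rho_n$
and $\var(E_{ij}E_{ik})\le\rho_n^2$,
\[
\var\,Q\lesssim\frac{n^2\rho_n+n^3\rho_n^2}{n^2m^2}=\frac1{nm}+\frac1n\to0 .
\]
Chebyshev's inequality gives \eqref{eq:SSE}.
\end{proof}

\begin{remark}\label{rem:sparse}
Replace the remainder bound in \eqref{eq:ALP} by
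$\max_i\|\widetilde\bR_i\|=\oP(n^{-1/2})$, and the conditions on $\eps_n$ by
$(\log n)^2/m\to0$. Then $\beta:=\max_j\|\br_j\|=\oP(m^{-1/2})$, so
$\bu_j-\bx_j=\OP(\tau)$. Repeat the proof of Theorem~\ref{thm:expansion} with $\tau$
in place of $\eps$, using $\|\br_j\|\le\beta$ instead of the two applications of the
Cauchy--Schwarz inequality. The result is
$\sqrt n\,\widehat\bR_i=\sqrt m\,(\tau^2+\beta)\OP(1)=\oP(1)$. Hence \eqref{eq:SSE}
and \eqref{eq:CLT} still hold.
\end{remark}

\end{document}
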